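# SIMULTANEOUS ESTIMATION OF A ROUGH REGRESSION CURVE AND ITS SCALE CURVE UNDER AN UNKNOWN SYMMETRIC ERROR LAW

Claude

*Autonomous unpublished manuscript*

Let $Y=m(X)+\sigma(X)\varepsilon$, where $X\in\mathbb R^d$ has a bounded density, continuous and positive near $x$. The error $\varepsilon$ is independent of $X$ and has an unknown symmetric law $F_0$, normalized by a smooth bounded score. The curves $m$ and $\log\sigma$ lie in Hölder balls of known orders $\alpha\le1$ and $\beta>0$. If $F_0$ is not normal, we show that the minimax rate for $\sigma(x)$ over small neighborhoods of $F_0$ is $n^{-\beta/(2\beta+d)}\vee n^{-4\alpha/(4\alpha+d)}$. If also $\alpha>\beta d/(4\beta+4d)$, our estimates of $m(x)$ and $\sigma(x)$ are jointly asymptotically normal, with the bias of linear smoothers. Neither moments nor a density of $F_0$ are needed. For $\alpha>\beta d/(4\beta+2d)$ the variances are given by the Fisher informations. Between the two thresholds the information for scale must be replaced by a reduced information. When the Fisher informations are finite and $\alpha$ is not at a threshold, these variances are the smallest possible for that bias. For $\beta\le1$ they give the exact minimax probability of a one-sided error.

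*AMS subject classifications.* 62G08, 62G20, 62G35.

*Key words and phrases.* Robust curve estimation, scale curve, adaptive scores, close pairs, asymptotic efficiency, optimal rate of convergence.

## 1. Introduction

We observe independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a vector $(X,Y)\in\mathbb R^d\times\mathbb R$ with

$$Y=m(X)+\sigma(X)\varepsilon .\tag{1.1}$$

The error $\varepsilon$ is independent of $X$ and has an unknown symmetric law $F_0$. The unit of the scale curve $\sigma$ is fixed by $\int\chi\,dF_0=0$, where $\chi$ is a given bounded even function. We want to estimate both $m(x)$ and $\sigma(x)$ at a point $x$.

Härdle and Tsybakov (1988) did this by solving two kernel-weighted $M$-equations with fixed scores and a common bandwidth. For Lipschitz curves their Theorem 2 gives joint asymptotic normality at the rate $n^{-1/(d+2)}$. The bias is that of a linear smoother, and the variances depend on the scores. They asked whether the scores can be fitted to $F_0$ so as to make the estimates efficient.

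Here we let $m$ and $\sigma$ have different Hölder orders, $0<\alpha\le1$ and $\beta>0$. The answer then depends on two thresholds,

$$\alpha_1=\frac{\beta d}{4\beta+2d},\qquad \alpha_2=\frac{\beta d}{4\beta+4d}.$$

For nonnormal $F_0$ we obtain the following results on $\sigma(x)$.

| Smoothness of $m$ | Optimal rate | Variance factor |
|---|---|---|
| $\alpha>\alpha_1$ | $n^{-\beta/(2\beta+d)}$ | $1/I_0$ |
| $\alpha_2<\alpha<\alpha_1$ | $n^{-\beta/(2\beta+d)}$ | $1/I_1$ |
| $\alpha\le\alpha_2$ | $n^{-4\alpha/(4\alpha+d)}$ | not determined |

Here $I_0$ is the Fisher information for scale. For a regular density $p$, the number $I_1$ is the squared norm of the part of the scale score orthogonal to $p''/p$. The rates are minimax over small neighborhoods of $F_0$. If the Fisher informations for location and scale are finite, the variance factors cannot be lowered even with knowledge of $F_0$.

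The method rests on one expansion. A standardized residual from preliminary estimates has the form $e^a\varepsilon+\Delta$, with $a$ and $\Delta$ small. For an even score $\rho$,

$$E\rho(e^a\varepsilon+\Delta)\approx E\rho(\varepsilon)+a\,E\varepsilon\rho'(\varepsilon)+\tfrac12\Delta^2E\rho''(\varepsilon).\tag{1.2}$$

The last term can be estimated from pairs of close design points. If $\alpha>\alpha_1$, the smoothing window holds enough such pairs. Otherwise we use a score with $E\rho''(\varepsilon)=0$, which is possible unless $F_0$ is normal. This leaves the unknown constant $E\rho(\varepsilon)$. Since it does not depend on $x$, we estimate it from the close pairs of a fixed region. These give enough precision when $\alpha>\alpha_2$.

Adaptation to the error law goes back to Stone (1975) and Bickel (1982). For the regression curve it was studied by Linton and Xiao (2007), Chichignoud and Lederer (2014) and Young, Shah and Samworth (2026). The closest work on efficiency is that of Jin, Su and Xiao (2015), who match the local likelihood estimates of smooth mean and variance curves without knowing the error density.

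The effect of a rough mean on variance curves was studied by Hall and Carroll (1989) and Wang, Brown, Cai and Levine (2008). For random design and $d=1$, Shen, Gao, Witten and Han (2020) found the minimax rate

$$n^{-\beta/(2\beta+1)}\vee n^{-4\alpha\beta/(4\alpha\beta+2\alpha+\beta)}\tag{1.3}$$

over a class of error laws that includes the normal law. For every $\alpha<\alpha_1$ our rate is faster than (1.3) by a power of $n$. Corollary 2 shows that the gain extends to the variance curve itself when the errors are symmetric, nonnormal and have a fourth moment.

The rate $n^{-4\alpha/(4\alpha+d)}$ and the use of close pairs are known from the estimation of a constant variance. See Müller, Schick and Wefelmeyer (2003), Robins, Li, Tchetgen and van der Vaart (2008), Shen et al. (2020) and Aronow and Lopatto (2026). Our lower bounds borrow from Shen et al. the flat-topped bumps and the counting of design points that share a cell. The link between nonnormality and second order orthogonal scores was found, for treatment effects, by Mackey, Syrgkanis and Zadik (2018); see also Jin, Mackey and Syrgkanis (2025). Projection of a score off higher derivatives of the likelihood appears in Waterman and Lindsay (1996). Our penalized choice of scores is related to Cox (1985).

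Several questions remain. We take $\alpha$ and $\beta$ as known, and we require a smoother $\chi$ and smoother kernels than Härdle and Tsybakov. We do not exploit smoothness of $m$ beyond order 1, nor treat asymmetric errors. The best constants for $\alpha=\alpha_1$ and for $\alpha\le\alpha_2$ are not determined.

## 2. Simultaneous smoothing with estimated scores

Write $F\rho=\int\rho\,dF$ and $\dot\rho(u)=u\rho'(u)$. Let $\Sigma(\beta,L)$ consist of the functions on $\mathbb R^d$ whose partial derivatives of orders $0,\dots,\ell=\lceil\beta\rceil-1$ are bounded by $L$, those of order $\ell$ being Hölder continuous with exponent $\beta-\ell$ and constant $L$. We assume the following throughout.

- **(A1)** The function $\chi$ is even and nondecreasing on $[0,\infty)$, and $\chi'$ is a Schwartz function. An example is $\chi(u)=\frac12-e^{-u^2}$.
- **(A2)** The error law belongs to the set $\mathcal F$ of symmetric laws $F$ with $F\chi=0$ and $F\dot\chi>0$. We give $\mathcal F$ the weak topology.
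- **(A3)** $m\in\Sigma(\alpha,L)$ and $\log\sigma\in\Sigma(\beta,L)$, where $0<\alpha\le1$, $\beta>0$ and $L>0$.
- **(A4)** The density $f$ of $X$ is bounded. It is continuous and positive on a neighborhood of a given closed cube $\Xi$ with center $x$.
- **(A5)** The kernels $K_m,K_\sigma$ are compactly supported probability densities, Hölder continuous of order $\alpha'=\alpha\wedge\beta$. The bandwidths are $h_m=b_mn^{-1/(2\alpha+d)}$ and $h_\sigma=b_\sigma n^{-1/(2\beta+d)}$, with $b_m,b_\sigma>0$.

Put $k=0$ if $\alpha>\alpha_1$ and $k=1$ otherwise. Let

$$\delta_m=n^{-\alpha/(2\alpha+d)},\qquad \delta_\sigma=n^{-\beta/(2\beta+d)},\qquad r_n=n^{-4\alpha/(4\alpha+d)}.$$

Then $r_n=o(\delta_\sigma)$ if and only if $\alpha>\alpha_2$.

Scores are taken from the Hilbert space $H$ with norm

$$\|\rho\|^2=\sum_{j=0}^5\int(1+u^2)^2\rho^{(j)}(u)^2\,du .$$

Define $J,I_0,I_1\in[0,\infty]$ by

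$$
\begin{aligned}
1/J&=\inf\{F_0\rho^2:\ \rho\in H\text{ odd},\ F_0\rho'=1\},\\
1/I_0&=\inf\{\operatorname{var}_{F_0}\rho:\ \rho\in H\text{ even},\ F_0\dot\rho=1\},\\
1/I_1&=\inf\{\operatorname{var}_{F_0}\rho:\ \rho\in H\text{ even},\ F_0\dot\rho=1,\ F_0\rho''=0\}.
\end{aligned}\tag{2.1}
$$

The first two are variational forms of the Fisher informations for location and scale; compare Huber (1981) and Ruckdeschel and Rieder (2010).

Let $U(u)$ be the vector of monomials of degree less than $\beta$. The local polynomial weights of a sample at a point $z$ are

$$U(0)^T\Big(\sum_jU(u_j)U(u_j)^TK_\sigma(u_j)\Big)^{-1}U(u_i)K_\sigma(u_i),\qquad u_j=\frac{X_j-z}{h_\sigma}.\tag{2.2}$$

Their equivalent kernel is $K_*(u)=U(0)^T(\int UU^TK_\sigma)^{-1}U(u)K_\sigma(u)$. It equals $K_\sigma$ when $\beta\le1$.

The estimates are built in four steps. If a step is undefined, they are given arbitrary values.

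*Preliminary curves.* Let $N=\lfloor n/\log n\rfloor$ and $\psi=\tanh$. Partition $\mathbb R^d$ into dyadic cubes with side in $(h_m/2,h_m]$. On each cube let $\tilde m$ be the root $t$ of $\sum\psi(Y_j-t)=0$, summing over the $j\le N$ with $X_j$ in that cube. Let $\tilde W_j(z)$ be the weights (2.2) of the sample $N<j\le2N$. Let $\log\tilde\sigma(z)$ minimize

$$\Big|\sum_j\tilde W_j(z)\,\chi\big(e^{-v}(Y_j-\tilde m(X_j))\big)\Big|\tag{2.3}$$

over $v\in n^{-1}\mathbb Z\cap[-L,L]$. For $i\in\mathcal I=\{i>2N:X_i\in\Xi\}$ put

$$e_i=\frac{Y_i-\tilde m(X_i)}{\tilde\sigma(X_i)},$$

and let $P_n$ be the empirical law of these residuals.

*Scores.* Let $\lambda=1/\log n$. The score $\psi_n$ minimizes $P_n\rho^2+\lambda\|\rho\|^2$ over odd $\rho\in H$ with $P_n\rho'=1$. The score $\chi_n$ minimizes $\operatorname{var}_{P_n}\rho+\lambda\|\rho\|^2$ over even $\rho\in H$ with $P_n\dot\rho=1$ and, if $k=1$, also $P_n\rho''=0$. Put $\bar\chi=\chi/P_n\dot\chi$.

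*Close pairs.* Call *cells* the dyadic cubes of side $g\asymp n^{-\gamma}$, where

$$\gamma=\frac2{4\alpha+d}\quad(k=1),\qquad \frac{\beta}{2\alpha(2\beta+d)}\vee\frac1{2\alpha'+d}<\gamma<\frac1d\quad(k=0).$$

Let $\mathcal S$ be the set of $i\in\mathcal I$ whose cell contains another $X_j$, $j\in\mathcal I$. For $i\in\mathcal S$ let $D_i$ be the average of $\psi(e_i)\psi(e_j)/(P_n\psi')^2$ over these $j$. Put $D_i=0$ otherwise. For even $\rho$ define the corrected score

$$\rho^\sharp(i)=\rho(e_i)-\tfrac12D_i\,P_n\rho''.$$

*Final smoothing.* For the sample $\mathcal I$, let $W_i^m$ be the Nadaraya–Watson weights at $x$ with kernel $K_m$ and bandwidth $h_m$. Let $W_i^\sigma$ be the weights (2.2) at $x$. Writing $\operatorname{av}$ for the average over $i\in\mathcal S$, set

$$m_n(x)=\sum_iW_i^m\{\tilde m(X_i)+\tilde\sigma(X_i)\psi_n(e_i)\},\tag{2.4}$$

$$\log\sigma_n(x)=\sum_iW_i^\sigma\{\log\tilde\sigma(X_i)+\chi_n^\sharp(i)\}+\operatorname{av}\{\bar\chi^\sharp(i)-\chi_n^\sharp(i)\}.\tag{2.5}$$

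These estimates use neither the error law nor $f$.

**THEOREM 1.** *Let $F_0\in\mathcal F$, and suppose that $F_0$ is not normal or that $\alpha>\alpha_1$. There is a neighborhood $\mathcal U$ of $F_0$ in $\mathcal F$ such that*

$$m_n(x)-m(x)=O_P(\delta_m),\qquad \sigma_n(x)-\sigma(x)=O_P(\delta_\sigma\vee r_n),$$

*uniformly over error laws in $\mathcal U$ and curves satisfying* (A3).

The bias terms in the next theorem are those of linear smoothers:

$$B_m=\int K_m(u)\{m(x+h_mu)-m(x)\}\,du,\qquad B_\sigma=\int K_*(u)\log\frac{\sigma(x+h_\sigma u)}{\sigma(x)}\,du .$$

**THEOREM 2.** *Let the error law be a fixed $F_0$ as in Theorem 1, and let $\alpha>\alpha_2$. Then $J>0$ and $I_k>0$. For every sequence of curves satisfying* (A3),

$$
\begin{pmatrix}\sqrt{nh_m^d}\,\{m_n(x)-m(x)-B_m\}/\sigma(x)\\[2pt] \sqrt{nh_\sigma^d}\,\{\log\sigma_n(x)-\log\sigma(x)-B_\sigma\}\end{pmatrix}
\to_{\mathcal D}N\left(0,\ \frac1{f(x)}\begin{pmatrix}v_m\int K_m^2&0\\0&v_\sigma\int K_*^2\end{pmatrix}\right),\tag{2.6}
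$$

*where $v_m=1/J$ and $v_\sigma=1/I_k$, with $1/\infty=0$.*

For $\alpha=\beta=1$ we have $k=0$ in every dimension. If the curves have directional derivatives at $x$, then (2.6) has the same limiting bias as Theorem 2 of Härdle and Tsybakov (1988), and their variance factors are replaced by the information bounds.

**THEOREM 3.** (i) *For every $F_0\in\mathcal F$ and every neighborhood $\mathcal U$ of $F_0$ in $\mathcal F$ there is $c>0$ such that*

$$\liminf_n\ \inf_{T_n}\ \sup P\{|T_n-\sigma(x)|\ge c(\delta_\sigma\vee r_n)\}\ge\tfrac14 .$$

*The infimum is over all estimates. The supremum is over error laws in $\mathcal U$ and curves satisfying* (A3).

(ii) *Let the error law be a fixed $F_0\in\mathcal F$ with $J,I_0<\infty$, and let $\alpha\ne\alpha_1$. Suppose that some estimates, which may depend on $F_0$, satisfy* (2.6) *for every sequence of curves in* (A3), *with some constants $v_m,v_\sigma$. Then $v_m\ge1/J$ and $v_\sigma\ge1/I_k$.*

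For $\beta\le1$ the comparison extends to all estimates. As in Donoho (1994), we use a hardest pair of curves and the kernel matched to it. Let $\Phi$ be the standard normal distribution function.

**COROLLARY 1.** *Assume the conditions of Theorems 2 and 3*(ii), *and let $\beta\le1$ and $r>0$. Then*

$$\lim_n\ \inf_{T_n}\ \sup_{m,\sigma}\ \max_{\pm}P\{\pm(T_n-\log\sigma(x))\ge r\delta_\sigma\}=\Phi\Big(-\Big\{I_kf(x)\int(r-L|u|^\beta)_+^2\,du\Big\}^{1/2}\Big),$$

*with the supremum taken over* (A3). *The limit is attained by $\log\sigma_n(x)$ with $K_\sigma(u)\propto(1-|u|^\beta)_+$ and $b_\sigma=(r/L)^{1/\beta}$.*

**COROLLARY 2.** *Restrict the error laws by $E\varepsilon^4\le C$. Theorems 1 and 2 remain true when the scale target is $\operatorname{var}(Y\mid X=x)^{1/2}$ and its estimate is*

$$\sigma_n(x)\,\exp\{-\operatorname{av}\bar\chi^\sharp(i)\}\,\{\operatorname{av}(e_i^2-D_i)\}^{1/2}.$$

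As an example take $d=\beta=1$, so that $\alpha_1=1/6$ and $\alpha_2=1/8$. At $\alpha=1/8$ our rate is $n^{-1/3}$, whereas (1.3) is $n^{-2/7}$.

The informations in (2.1) are easily found for Cauchy errors. Put $u=\tan(\theta/2)$, with $\theta$ uniform. The scale score is $-\cos\theta$, and $p''/p=-\cos\theta-\cos2\theta$. By (6.1) below, $I_0=1/2$ and $I_1=1/4$. Thus the best variance doubles as $\alpha$ falls below $\alpha_1$, although the rate is unchanged.

## 3. Preliminary lemmas

In Sections 3–5, $F_0$ is as in Theorem 1. We argue along an arbitrary sequence $(m,\sigma,F)$, with $F$ in the neighborhood $\mathcal U$ of Lemma 2. The positive constants $C,c$ do not depend on this sequence and may change from line to line. Put

$$\eta=(\delta_m^2+\delta_\sigma)\log^3n,\qquad \zeta=k\,r_n+n^{-c}\delta_\sigma .$$

We have $\delta_m^4\le n^{-c}r_n$. Also $k=1$ implies $\alpha<\beta$ and $\alpha<d/4$. From these facts and the choice of $g$,

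$$g=O(n^{-c}(h_m\wedge h_\sigma)),\qquad \eta^2\log^2n=O(\zeta),\qquad g^{2\alpha'}=O(\zeta).\tag{3.1}$$

When $k=0$, further powers of $\log n$ are absorbed into $\zeta$ by decreasing $c$.

Let $|\rho|_*=\sup|\rho|+\sum_{j=1}^4\sup_u(1+u^2)|\rho^{(j)}(u)|$. This is finite for $\psi$ and $\chi$. By Sobolev's inequality, $|\rho|_*\le C\|\rho\|$ on $H$.

**LEMMA 1.** *Let $\varepsilon$ have a symmetric law $F$, and let $|a|,|\Delta|\le1$. For even $\rho$,*

$$|E\rho(e^a\varepsilon+\Delta)-F\rho|\le|a|\sup|\dot\rho|+\Delta^2\sup|\rho''|,\tag{3.2}$$

$$|E\rho(e^a\varepsilon+\Delta)-F\rho-aF\dot\rho-\tfrac12\Delta^2F\rho''|\le C|\rho|_*(a^2+\Delta^4).\tag{3.3}$$

*For odd $\rho$,*

$$|E\rho(e^a\varepsilon+\Delta)-\Delta F\rho'|\le C|\rho|_*|\Delta|(|a|+\Delta^2).\tag{3.4}$$

**PROOF.** As a function of $\Delta$, the expectation has the parity of $\rho$. Expand first in $\Delta$, so that every other Taylor term vanishes. Then expand the coefficients in $a$, using $\partial_a\,\rho(e^au)=\dot\rho(e^au)$. The remainders in $a$ involve only $u\rho'$, $u\rho''$, $u^2\rho''$ and $u\rho'''$, which are bounded by $|\rho|_*$. $\square$

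The constraints in (2.1) define two linear maps. One is $\rho\mapsto F\rho'$ on the odd part of $H$. The other, on the even part, is $\rho\mapsto F\dot\rho$ if $k=0$ and $\rho\mapsto(F\dot\rho,F\rho'')$ if $k=1$.

**LEMMA 2.** *There is a neighborhood $\mathcal U$ of $F_0$ on which both maps have right inverses of norm at most $C$. Moreover, on $\mathcal U$, $F\dot\chi\ge c$ and $E\psi'(s\varepsilon+u)\ge c$ for $0<s\le e^L$ and $|u|\le1$.*

**PROOF.** We first show that the maps are onto at $F_0$. The functionals $F_0\rho'$ and $F_0\rho''$ are nonzero, because no derivative of a probability measure vanishes as a distribution. The functional $F_0\dot\rho$ is nonzero at $\chi-\chi(\infty)\in H$.

Suppose $F_0\dot\rho=bF_0\rho''$ for all even $\rho\in H$. By symmetry this holds for all Schwartz functions, so $-(uF_0)'=bF_0''$. The characteristic function then satisfies $t\varphi'(t)=-bt^2\varphi(t)$ in the sense of distributions. It is continuous with $\varphi(0)=1$, so $\varphi(t)=e^{-bt^2/2}$. The case $b=0$ is excluded by (A2), and normal laws are excluded when $k=1$.

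Now fix functions in $H$ whose images at $F_0$ are the unit vectors. Their images depend weakly continuously on $F$, which gives the bounded right inverses. The last two bounds follow from the weak continuity of $F\dot\chi$, from $\psi'>0$, and from the fact that $F((-M,M))>1/2$ near $F_0$ for a fixed $M$. $\square$

**LEMMA 3.** *With probability tending to 1 the design has the following properties.*

(a) *$|\mathcal I|\ge cn$ and $|\mathcal S|^{-1/2}\le C\zeta$.*

(b) *Let $(W_i,h)$ be $(W_i^m,h_m)$ or $(W_i^\sigma,h_\sigma)$. The cells meeting the smoothing window contain at most $Cnh^d$ points in all. If $k=0$, each contains at least $cng^d$ points of the sample $\mathcal I$. Further, $|W_i|\le C/(nh^d)$, and $|W_i-W_j|\le C(g/h)^{\alpha'}/(nh^d)$ within a cell.*

(c) *Each cube used for $\tilde m$ that lies within distance $O(h_\sigma)$ of $\Xi$ contains at least $cNh_m^d$ of the first $N$ points. For $i\in\mathcal I$, $\sum_j|\tilde W_j(X_i)|\le C$ and $\max_j|\tilde W_j(X_i)|\le C/(Nh_\sigma^d)$.*

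**PROOF.** Apply Bernstein's inequality and a union bound to the counts and to the entries of the normalized matrices in (2.2). The expected counts are at least a power of $n$, and the expected matrices are bounded below by $c\int UU^TK_\sigma$. With (A5) this gives (b), (c) and the bound on $|\mathcal I|$.

If $k=0$, at most $Cg^{-d}=o(n)$ points are alone in their cells, so $|\mathcal S|\ge cn$. If $k=1$, then $ng^d\to0$. The number of pairs sharing a cell has mean of order $n^2g^d\asymp r_n^{-2}$ and variance $O(n^2g^d)$. The number of triples sharing a cell has mean $O(n^3g^{2d})=o(r_n^{-2})$. Hence at least $cr_n^{-2}$ cells contain exactly two points, with probability tending to 1. $\square$

For $i\in\mathcal I$ write $e_i=e^{a_i}\varepsilon_i+\Delta_i$, where

$$a_i=\log\frac{\sigma(X_i)}{\tilde\sigma(X_i)},\qquad \Delta_i=\frac{m(X_i)-\tilde m(X_i)}{\tilde\sigma(X_i)}.$$

**LEMMA 4.** *With probability tending to 1, $|\Delta_i|\le C\delta_m\log n$ and $|a_i|+\Delta_i^2\le\eta$ for all $i\in\mathcal I$.*

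**PROOF.** Condition on a design as in Lemma 3. The function $u\mapsto E\psi(\sigma(z)\varepsilon+u)$ is odd and has slope at least $c$ on $[-1,1]$. On each cube $m$ varies by $O(\delta_m)$. Apply Hoeffding's inequality to the decreasing function $\sum\psi(Y_j-t)$ at $t=m(z)\pm C\delta_m\log n$, where $z$ is the center of the cube. A union bound gives $|\tilde m-m|\le C\delta_m\log n$ on all the cubes in Lemma 3(c).

Put $\Lambda(v)=E\chi(e^v\varepsilon)$. This function is nondecreasing and has bounded derivatives of all orders, with $\Lambda(0)=0$ and $\Lambda'(0)\ge c$. Thus $|\Lambda(v)|\ge c(|v|\wedge1)$.

Condition also on the first $N$ observations. By symmetry, the $j$th score in (2.3) has mean $\Lambda(\log\sigma(X_j)-v)+O(\delta_m^2\log^2n)$. The function $\Lambda(\log\sigma(\cdot)-v)$ lies in $\Sigma(\beta,C)$, and the weights reproduce polynomials of degree less than $\beta$. By Hoeffding's inequality, the sum in (2.3) therefore equals

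$$\Lambda(\log\sigma(z)-v)+O(\delta_\sigma\log n+\delta_m^2\log^2n),$$

simultaneously for all grid values $v$ and all $z=X_i$, $i\in\mathcal I$, with probability tending to 1. Comparing the minimizer with the grid point nearest to $\log\sigma(z)$ gives $|a_i|\le C(\delta_\sigma\log n+\delta_m^2\log^2n)$. $\square$

From now on we condition on the design and on the first $2N$ observations, and assume the conclusions of Lemmas 3 and 4. The $e_i$ are then independent. Define the linear functionals

$$M_i(\rho)=\rho(e_i)-\int\rho(e^{a_i}u+\Delta_i)\,dF(u).$$

Let $\psi^\circ,\chi^\circ$ be defined as $\psi_n,\chi_n$, but with $F$ in place of $P_n$. They depend on $n$ and are not random.

**LEMMA 5.** (a) *Uniformly over $\|\rho\|\le1$, the quantities $(P_n-F)\dot\rho$ and $(P_n-F)\rho''$ for even $\rho$, and $(P_n-F)\rho'$ for odd $\rho$, are $O_P(\eta)$. The same holds for the fixed functions $\chi$ and $\psi$. For nonrandom weights $w_i$,*

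$$\sup_{\|\rho\|\le1}\Big|\sum w_iM_i(\rho)\Big|=O_P\Big(\big(\textstyle\sum w_i^2\big)^{1/2}\Big).\tag{3.5}$$

(b) *We have $\|\psi^\circ\|^2+\|\chi^\circ\|^2\le C\log n$ and $\|\psi_n-\psi^\circ\|+\|\chi_n-\chi^\circ\|=o_P(1)$. The variances $\operatorname{var}_F\psi^\circ$ and $\operatorname{var}_F\chi^\circ$ are bounded. For $F=F_0$ they tend to $1/J$ and $1/I_k$.*

**PROOF.** (a) The evaluations of $\rho,\rho',\rho'',\dot\rho$ at a point are uniformly bounded linear functionals on $H$. Independent centered vectors in a Hilbert space are orthogonal in mean square. This gives (3.5), and shows that the centered parts of the averages are uniformly $O_P(n^{-1/2})$. Their means are $O(\eta)$ by (3.2), applied to the even functions $\dot\rho$, $\rho''$ and $\rho'$.

The same argument covers $P_n\rho$ for even $\rho$. It also covers $P_n\rho^2$ for either parity, if $\rho\mapsto\rho(e_i)^2$ is viewed as a Hilbert–Schmidt form of rank one.

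(b) Either population problem minimizes $Q=V+\lambda\|\cdot\|^2$ subject to $A\rho=y$, where $V$ is a bounded nonnegative quadratic form and $y$ is a unit vector. Let $Q_n,V_n,A_n$ be the empirical versions, and let $\rho^\circ,\rho_n$ be the two minimizers. By the proof of (a),

$$\theta:=\|V_n-V\|+\|A_n-A\|=O_P(\eta).$$

By Lemma 2, both $A$ and $A_n$ have bounded right inverses with probability tending to 1. Both minima are then at most $C$. Hence $V(\rho^\circ)\le C$ and $\|\rho^\circ\|^2+\|\rho_n\|^2\le C/\lambda$.

Using the right inverses, move $\rho_n$ to a point $\rho_1$ with $A\rho_1=y$, and move $\rho^\circ$ to a point $\rho_2$ with $A_n\rho_2=y$. Both moves have length at most $C\theta\lambda^{-1/2}$. Consequently

$$Q(\rho_1)\le Q_n(\rho_n)+C\theta/\lambda\le Q_n(\rho_2)+C\theta/\lambda\le Q(\rho^\circ)+C\theta/\lambda .$$

The optimality of $\rho^\circ$ gives $Q(\rho_1)-Q(\rho^\circ)=Q(\rho_1-\rho^\circ)\ge\lambda\|\rho_1-\rho^\circ\|^2$. Thus $\|\rho_n-\rho^\circ\|^2=O_P(\eta/\lambda^2)=o_P(1)$.

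Finally, $V(\rho^\circ)\le V(\rho)+\lambda\|\rho\|^2$ for every feasible $\rho$. For $F=F_0$ this shows that $V(\rho^\circ)$ tends to the infimum in (2.1). $\square$

**LEMMA 6.** *We have $\operatorname{av}(D_i-\Delta_i^2)=O_P(\zeta)$. If $k=0$, then also $\sum W_i^\sigma(D_i-\Delta_i^2)=O_P(\zeta)$.*

**PROOF.** Let $w_i$ be either system of weights. By Lemma 3 they vanish outside $\mathcal S$, and $\sum|w_i|\le C$. Write $i\sim j$ for distinct indices sharing a cell, and let $\nu_i$ be the number of $j\sim i$. Put

$$G=(P_n\psi')^2\sum_iw_iD_i=\sum_i\frac{w_i}{\nu_i}\sum_{j\sim i}\psi(e_i)\psi(e_j).$$

By (3.4), $E\psi(e_i)=\Delta_i(F\psi'+O(\eta))$. Split each $\psi(e_i)$ into its mean and $M_i(\psi)$. The resulting linear and quadratic terms are uncorrelated, and

$$\operatorname{var}G\le C\sum_iw_i^2(\eta+1/\nu_i).$$

For the average this is $O(1/|\mathcal S|)$. For the kernel weights with $k=0$ it is $O(n^{-c}\delta_\sigma^2)$. So $G-EG=O_P(\zeta)$ in both cases.

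For the mean we have

$$\frac{EG}{(F\psi')^2}=\sum_iw_i\Delta_i^2-\sum_{i<j,\ i\sim j}\frac{(w_i\Delta_i-w_j\Delta_j)(\Delta_i-\Delta_j)}{\nu_i}+O(\eta^2).\tag{3.6}$$

The function $\tilde m$ is constant on each cell. For $i\sim j$, $|\log\tilde\sigma(X_i)-\log\tilde\sigma(X_j)|\le2\eta+Cg^{\alpha'}$. Therefore

$$|\Delta_i-\Delta_j|\le\omega:=C(g^{\alpha'}+\eta).$$

For equal weights the sum over pairs in (3.6) is thus $O(\omega^2)$.

For the kernel weights, the differences $w_i-w_j$ add at most $C(g/h_\sigma)^{\alpha'}\delta_m\,\omega\log n$, by Lemmas 3(b) and 4. Now $\delta_m\le Ch_\sigma^{\alpha'}$. Indeed $h_m\le Ch_\sigma$ if $\alpha\le\beta$, and $\delta_m\le\delta_\sigma$ if $\alpha>\beta$. So the added term is $O(\omega^2\log n)$.

By (3.1), $G=(F\psi')^2\sum w_i\Delta_i^2+O_P(\zeta)$. It remains to divide by $(P_n\psi')^2=(F\psi')^2+O_P(\eta)$ and to use $\sum|w_i|\Delta_i^2\le C\eta$. $\square$

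## 4. Proof of Theorem 1

Let $\rho$ be $\chi_n$ or $\bar\chi$, so that $P_n\dot\rho=1$. In (3.3) replace $F\dot\rho$ and $F\rho''$ by their empirical values, using Lemmas 4 and 5. This gives, uniformly in $i$,

$$\rho^\sharp(i)=F\rho+a_i+M_i(\rho)+\tfrac12(\Delta_i^2-D_i)P_n\rho''+O_P(\eta^2\log n).\tag{4.1}$$

Take first $\rho=\bar\chi$. Here $F\bar\chi=0$ and $P_n\bar\chi''=O_P(1)$. By Lemmas 3(a) and 6,

$$\operatorname{av}\bar\chi^\sharp(i)=\operatorname{av}a_i+O_P(\zeta).\tag{4.2}$$

Next take $\rho=\chi_n$. If $k=1$, the term containing $P_n\chi_n''$ vanishes. If $k=0$, then $P_n\chi_n''=O_P(\sqrt{\log n})$, and by Lemma 6 this term contributes $O_P(\zeta)$ to both the average and the kernel sum.

Lemma 1, applied to $\chi^\circ$, $\psi^\circ$ and their squares, gives

$$\operatorname{var}\chi^\circ(e_i)=\operatorname{var}_F\chi^\circ+O(\eta\log n),\qquad \operatorname{var}\psi^\circ(e_i)=\operatorname{var}_F\psi^\circ+O(\eta\log n).\tag{4.3}$$

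These variances are bounded. With (3.5) and Lemma 5(b) it follows that $\operatorname{av}M_i(\chi_n)=O_P(|\mathcal S|^{-1/2})$. Hence

$$\operatorname{av}\chi_n^\sharp(i)=F\chi_n+\operatorname{av}a_i+O_P(\zeta),\tag{4.4}$$

and, since $\sum W_i^\sigma=1$,

$$\sum W_i^\sigma\chi_n^\sharp(i)=F\chi_n+\sum W_i^\sigma a_i+\sum W_i^\sigma M_i(\chi^\circ)+O_P(\zeta)+o_P(\delta_\sigma).\tag{4.5}$$

Insert (4.2), (4.4) and (4.5) into (2.5). The unknown numbers $F\chi_n$ and $\operatorname{av}a_i$ cancel, and

$$\log\sigma_n(x)=\sum W_i^\sigma\log\sigma(X_i)+\sum W_i^\sigma M_i(\chi^\circ)+O_P(\zeta)+o_P(\delta_\sigma).\tag{4.6}$$

For the regression curve, (3.4), Lemma 5 and $P_n\psi_n'=1$ give

$$\psi_n(e_i)=\Delta_i+M_i(\psi_n)+O_P(\delta_m\eta\log^2n),$$

uniformly in $i$. By (2.4) and (3.5),

$$m_n(x)=\sum W_i^mm(X_i)+\sum W_i^m\tilde\sigma(X_i)M_i(\psi^\circ)+o_P(\delta_m).\tag{4.7}$$

By (A3) and polynomial reproduction, the first sums in (4.6) and (4.7) are $\log\sigma(x)+O(\delta_\sigma)$ and $m(x)+O(\delta_m)$. By (4.3) and Lemma 3(b), the second sums are $O_P(\delta_\sigma)$ and $O_P(\delta_m)$. Finally $\zeta=O(\delta_\sigma\vee r_n)$. $\square$

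## 5. Proof of Theorem 2

Lemma 2 shows that the relevant sets in (2.1) are nonempty, so $J,I_k>0$. Since $\alpha>\alpha_2$, we have $\zeta=o(\delta_\sigma)$.

By Chebyshev's inequality and the continuity of $f$, the matrix in (2.2) at $z=x$, divided by $nh_\sigma^d$, tends in probability to $f(x)\int UU^TK_\sigma$. In the same way,

$$nh_\sigma^d\sum(W_i^\sigma)^2\to_P\frac{\int K_*^2}{f(x)},\qquad \sum W_i^\sigma\,q_n\Big(\frac{X_i-x}{h_\sigma}\Big)-\int K_*q_n\to_P0\tag{5.1}$$

for any nonrandom functions $q_n$ that are uniformly bounded on the support of $K_\sigma$.

Take for $q_n(u)$ the Taylor remainder of $\log\sigma(x+h_\sigma u)$, divided by $\delta_\sigma$. Both the weights and $K_*$ reproduce the Taylor polynomial. So the first sum in (4.6) is $\log\sigma(x)+B_\sigma+o_P(\delta_\sigma)$. The analogue of (5.1) holds for $W_i^m$ and $K_m$, and the first sum in (4.7) is $m(x)+B_m+o_P(\delta_m)$.

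It remains to consider the sum of the conditionally independent centered vectors

$$\Big(\sqrt{nh_m^d}\,W_i^m\frac{\tilde\sigma(X_i)}{\sigma(x)}M_i(\psi^\circ),\ \ \sqrt{nh_\sigma^d}\,W_i^\sigma M_i(\chi^\circ)\Big).$$

The ratio $\tilde\sigma(X_i)/\sigma(x)$ tends to 1 uniformly in the window. By (4.3), (5.1) and Lemma 5(b), the two variances converge to those in (2.6).

The functions $\psi^\circ$ and $\psi^\circ\chi^\circ$ are odd. Hence $\operatorname{cov}(\psi^\circ(e_i),\chi^\circ(e_i))=O(|\Delta_i|\log n)=o(1)$, uniformly in $i$. By the Cauchy–Schwarz inequality for the weights, the covariance of the two sums tends to zero. Each vector is bounded by $Cn^{-c}\sqrt{\log n}$, so Lindeberg's condition holds. This proves (2.6). $\square$

**PROOF OF COROLLARY 2.** The variables $e_i^2$ have bounded variances and means $e^{2a_i}E\varepsilon^2+\Delta_i^2$. By Lemmas 3, 4 and 6,

$$\operatorname{av}(e_i^2-D_i)=\exp(2\operatorname{av}a_i)\,E\varepsilon^2+O_P(\zeta).$$

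Also $E\varepsilon^2\ge c$, because $\dot\chi(u)\le Cu^2$. By (4.2), the proposed estimate equals $\sigma_n(x)(E\varepsilon^2)^{1/2}(1+O_P(\zeta))$. Both assertions follow. $\square$

## 6. Proof of Theorem 3

Write $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. We use the following theorem of Oosterhoff and van Zwet (1979). Let $\mathbb P_n,\mathbb Q_n$ be products of densities $p_{nj},q_{nj}$. Suppose that $\sum_jH^2(p_{nj},q_{nj})\to\tau^2$ and that, for every $\epsilon>0$,

$$\sum_j\int_{|q_{nj}-p_{nj}|\ge\epsilon p_{nj}}(\sqrt{q_{nj}}-\sqrt{p_{nj}})^2\to0 .$$

Then $\log(d\mathbb Q_n/d\mathbb P_n)\to_{\mathcal D}N(-2\tau^2,4\tau^2)$ under $\mathbb P_n$. Consequently the smallest sum of the two error probabilities of a test tends to $2\Phi(-\tau)$.

In this section $g$ and the cells are chosen anew.

**LEMMA 7.** *Let the error law $F_0$ have $J,I_0<\infty$. Let $\kappa$ be continuous with compact support, and put*

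$$\log\sigma_\pm(z)=\pm\delta_\sigma\,\kappa\big(n^{1/(2\beta+d)}(z-x)\big).$$

*Let $I=I_0$, or let $\alpha<\alpha_1$ and $I=I_1$. There are priors $\pi_\pm$ for $m$ on $\Sigma(\alpha,L)$ such that every test between $(\pi_-,\sigma_-)$ and $(\pi_+,\sigma_+)$ has error sum at least*

$$2\Phi\Big(-\Big\{If(x)\int\kappa^2\Big\}^{1/2}\Big)-o(1).$$

*The same bound, with $I=J$, holds for $\sigma\equiv1$ and $m_\pm(z)=\pm\delta_m\kappa(n^{1/(2\alpha+d)}(z-x))$.*

**PROOF.** By (2.1) and the Riesz theorem, there are centered $w_0,w_1\in L^2(F_0)$ with $F_0\dot\rho=F_0(\rho w_0)$ and $F_0\rho'=F_0(\rho w_1)$ on $H$. Thus $F_0$ has an absolutely continuous density $p$, and

$$-(up)'=w_0p,\qquad -p'=w_1p,\qquad F_0w_0^2=I_0,\qquad F_0w_1^2=J.$$

If the functional $F_0\rho''$ is unbounded for the seminorm $(\operatorname{var}_{F_0}\rho)^{1/2}$, its null space is dense, and so $I_1=I_0$. Otherwise $p'$ is absolutely continuous and $p''=w_2p$ for a centered even $w_2\in L^2(F_0)$. After centering, the even elements of $H$ are dense among the centered even functions in $L^2(F_0)$. Therefore in this case

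$$I_1=\min_bF_0(w_0+bw_2)^2.\tag{6.1}$$

We first treat $I=I_1$ under (6.1), and let $b$ be the minimizer.

*The priors.* Since $\alpha<\alpha_1$, we can choose $1/d<\gamma<\beta/(2\alpha(2\beta+d))$. Put $g=n^{-\gamma}$, $t=g^\alpha/\log^2n$ and $\omega=1/\log n$, and write $\delta=\delta_\sigma$. Both $ng^d$ and $\delta/t^2$ are $O(n^{-c})$.

Consider the cells $Q$ of a grid of side $g$ that meet the support of $\log\sigma_+$. Let $B_Q(z)=1\wedge\{\operatorname{dist}(z,Q^c)/(\omega g)\}$, and set $m=\sum_Q\xi_QB_Q$ with $|\xi_Q|\le t$. Then

$$|m(z)-m(z')|\le2t\Big(1\wedge\frac{|z-z'|}{\omega g}\Big),$$

so $m\in\Sigma(\alpha,L)$ for large $n$.

Write $\kappa_i$ and $\kappa_Q$ for the values of the rescaled $\kappa$ at $X_i$ and at the center of $Q$. Let $G_1$ be the triangular law on $[-t,t]$, and let $G_2$ be uniform on $\{-t,0,t\}$. Let $\nu$ have masses $1,-2,1$ at $-t,0,t$, so that

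$$t^{-2}\int q\,d\nu=\int q''\,dG_1\tag{6.2}$$

whenever $q'$ is absolutely continuous. For $|\vartheta|\le1$ take $\log\sigma=\vartheta\log\sigma_+$, and let the $\xi_Q$ be independent with laws

$$G_{Q,\vartheta}=(1-\omega)G_1+\omega G_2+(1-\omega)\,\vartheta\delta b\kappa_Q\,t^{-2}\nu .$$

These are probability measures for large $n$. The values $\vartheta=\pm1$ give the two hypotheses.

*The design.* With probability tending to 1 the following hold. No cell contains more than a fixed number $M$ of points. The cells contain $O(\delta^{-2})$ points in all. Only $o(\delta^{-2})$ of these share a cell or have $B_Q(X_i)<1$. Finally, $\delta^2\sum\kappa_i^2=f(x)\int\kappa^2+o(1)$.

The first claim follows from the bound $n(Cng^d)^M\to0$. The third follows from Markov's inequality, since the expected number is $O(\delta^{-2}(ng^d+\omega))$. The other two follow from Chebyshev's inequality. Fix any sequence of such designs. The responses in different cells are then independent.

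*The score of a cell.* Put $s_i=e^{\vartheta\delta\kappa_i}$, $B_i=B_Q(X_i)$ and $u_i=(y_i-\xi B_i)/s_i$. The responses in $Q$ have density

$$q_\vartheta(y)=\int\prod_is_i^{-1}p(u_i)\,dG_{Q,\vartheta}(\xi).$$

It is absolutely continuous in $\vartheta$ for almost every $y$. Differentiate, and apply (6.2) to the product as a function of $\xi$. This gives $\partial_\vartheta q_\vartheta=\delta S_\vartheta q_\vartheta$, where $S_\vartheta=E_\vartheta(Z\mid y)$ and

$$Z=\sum_i\kappa_iw_0(u_i)+b\kappa_Q\mathbf 1\{\xi\ne0,\pm t\}\Big\{\sum_i\frac{B_i^2}{s_i^2}w_2(u_i)+\sum_{i\ne j}\frac{B_iB_j}{s_is_j}w_1(u_i)w_1(u_j)\Big\}.$$

Under the joint law of $(\xi,y)$, the $u_i$ are independent with law $F_0$ and are independent of $\xi$. There are at most $M$ of them. Hence the variables $Z^2$, and with them the $S_\vartheta^2$, are uniformly integrable over $n$, $Q$ and $\vartheta$. For a cell with one point and $B_i=1$, (6.1) gives, uniformly,

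$$E_\vartheta S_\vartheta^2\le E_\vartheta Z^2=\kappa_i^2I_1+o(1).$$

*The likelihood ratio.* We have

$$\sqrt{q_\vartheta}-\sqrt{q_{-1}}=\frac\delta2\int_{-1}^{\vartheta}S_v\sqrt{q_v}\,dv.\tag{6.3}$$

Thus $H^2(q_\vartheta,q_{-1})\le\delta^2\sup_vE_vS_v^2$. Summing over the cells,

$$\limsup_n\sum_QH^2(q_1,q_{-1})\le I_1f(x)\int\kappa^2.\tag{6.4}$$

To check the second condition of Oosterhoff and van Zwet, fix $A>0$. Split the integral in (6.3), with $\vartheta=1$, according to whether $|S_v|\le A$. In the bounded part replace $\sqrt{q_v}$ by $\sqrt{q_{-1}}$. This gives

$$|\sqrt{q_1}-\sqrt{q_{-1}}|\le A\delta\sqrt{q_{-1}}+R,\qquad \|R\|_{L^2}\le\delta(\epsilon_A+CA\delta),$$

where $\epsilon_A\to0$ as $A\to\infty$, by uniform integrability.

On the set $\{|q_1-q_{-1}|\ge\epsilon q_{-1}\}$ the left side is at least $2A\delta\sqrt{q_{-1}}$ for large $n$, and is therefore at most $2R$. The sum over the $O(\delta^{-2})$ nonempty cells of the integrals over these sets is thus at most $C\epsilon_A^2+o(1)$. Let $A\to\infty$. The assertion now follows along every subsequence on which the sum in (6.4) converges, and hence for the whole sequence.

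For $I=I_0$ take $m\equiv0$, treat each observation as a separate cell, and repeat the last step with $Z=\kappa_iw_0(u_i)$. For the location problem do the same with $\delta=\delta_m$ and $Z=\kappa_iw_1(u_i)$. $\square$

**PROOF OF THEOREM 3(ii).** Take a smooth compactly supported $\kappa$ with $\mu=\int K_*(u)\kappa(b_\sigma u)\,du>0$. Multiply it by a small constant so that $\sigma_\pm$ satisfy (A3).

Since (2.6) holds for every sequence of curves, it also holds under the priors of Lemma 7. The estimate of $\log\sigma(x)$, divided by $\delta_\sigma$, then has the limit laws $N(\pm\mu,V)$, where $V=v_\sigma\int K_*^2/(b_\sigma^df(x))$. The test based on its sign has limiting error sum $2\Phi(-\mu/\sqrt V)$. Lemma 7 gives

$$\mu^2\le V\,I_kf(x)\int\kappa^2 .$$

This inequality is homogeneous in $\kappa$. Letting $\kappa(b_\sigma\cdot)$ tend to $K_*$ in $L^2$ yields $v_\sigma I_k\ge1$. The last part of Lemma 7 gives $v_mJ\ge1$ in the same way. $\square$

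**PROOF OF COROLLARY 1.** Apply Lemma 7 with $\kappa(u)=(r-L|u|^\beta)_+$. The curves satisfy (A3) for large $n$, and $\log\sigma_\pm(x)=\pm r\delta_\sigma$. The test based on the sign of $T_n$ gives the lower bound.

For the upper bound put $A_j=\int(1-|u|^\beta)_+^j\,du$. With the stated kernel and bandwidth, $|B_\sigma|\le r\delta_\sigma(1-A_2/A_1)$ and $\int K_*^2=A_2/A_1^2$. By Theorem 2, either error probability is at most

$$\Phi\big(-r\{A_2b_\sigma^df(x)I_k\}^{1/2}\big)+o(1),$$

uniformly over (A3). Since $r^2A_2b_\sigma^d=\int\kappa^2$, the two bounds agree. $\square$

**PROOF OF THEOREM 3(i).** We first find a law $F_1$ in the interior of $\mathcal U$, with finite variance and a density $p$, such that

$$|p'|+|p''|\le Cp,\qquad F_1\chi''\ne0.\tag{6.5}$$

There is a symmetric law $G$ with $G\chi=0$ and $G\chi''\ne0$. Indeed, $\chi$ takes both signs by (A2). If no such $G$ existed, laws on sets $\{\pm u,\pm v\}$ would show that $\chi''$ is a constant multiple of $\chi$. A bounded even solution of this equation is a constant or a multiple of a cosine, which contradicts (A1) and (A2).

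If $F_0\chi''=0$, mix a small amount of $G$ into $F_0$. Then truncate far out, and convolve with a logistic law of small scale. Finally restore the normalization by a change of scale. This change is small, because $v\mapsto E\chi(e^v\varepsilon)$ changes sign at 0 for every law in $\mathcal F$. The resulting law $F_1$ satisfies (6.5) and has finite informations for location and scale.

Lemma 7 for $F_1$, with $I=I_0$ and a small smooth $\kappa$ such that $\kappa(0)>0$, gives the lower bound $c\delta_\sigma$. It remains to prove the bound $cr_n$ when $\alpha<\alpha_2$.

Let $g=c_1n^{-2/(4\alpha+d)}$ and $t=c_0g^\alpha$. Since $\alpha<d/4$, we have $ng^d=O(n^{-c})$. Let $\xi_j$, $j\in\mathbb Z^d$, be independent and uniform on $[-1,1]$. Define

$$V(z)=\sum_j\xi_j\prod_{l=1}^d(1-|z_l/g-j_l|)_+,\qquad m(z)=t\{2\Gamma_z(V(z))-1\},$$

where $\Gamma_z$ is the distribution function of $V(z)$. Then $m(z)$ is exactly uniform on $[-t,t]$ for every $z$.

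At each $z$ some coefficient in $V(z)$ is at least $2^{-d}$, so $\Gamma_z$ is Lipschitz with constant $2^d$. Also $|V(z)-V(z')|\le C|z-z'|/g$ for every realization, whence $\sup|\Gamma_z-\Gamma_{z'}|\le C|z-z'|/g$. Thus

$$|m(z)-m(z')|\le Ct\,(1\wedge|z-z'|/g),$$

and $m\in\Sigma(\alpha,L)$ if $c_0$ is small.

Under the first hypothesis the regression curve is this random $m$, the scale is 1, and the error law is $F_1$. Under the second, $Y_i=\varepsilon_i+tU_i$, where the $\varepsilon_i$ have law $F_1$ and the $U_i$ are independent and uniform on $[-1,1]$. This is model (1.1) with $m\equiv0$ and a constant scale $s_t$, determined by $E\chi((\varepsilon+tU)/s_t)=0$. By (3.3),

$$\log s_t=\frac{t^2F_1\chi''}{6F_1\dot\chi}+O(t^4).$$

Hence $|s_t-1|\asymp t^2\asymp r_n$. The normalized error law tends weakly to $F_1$, so it lies in $\mathcal U$ for large $n$.

Given the design, link two points whose distance in the maximum norm is at most $2g$. Under both hypotheses the responses in different connected components are independent. With probability at least $1-n(C_Mng^d)^M$, which tends to 1 for a large fixed $M$, no component has more than $M$ points.

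An isolated point has the same response law under both hypotheses. In a larger component, each of the two densities has the form $E\prod_ip(y_i-Z_i)$, with $EZ_i=0$ and $|Z_i|\le t$. By Taylor's formula and (6.5), each equals $(1+O(t^2))\prod_ip(y_i)$, uniformly in $y$. Their squared Hellinger distance is therefore at most $Ct^4$.

The expected number of linked pairs is at most $Cn^2g^d$. So the total variation distance between the hypotheses is at most

$$C(n^2g^dt^4)^{1/2}+o(1)\le Cc_1^{(4\alpha+d)/2}+o(1).$$

For small $c_1$ this is less than $1/2$. Every estimate then misses $\sigma(x)$ by at least $|s_t-1|/2$, with probability at least $1/4$, under one of the two hypotheses. $\square$

## REFERENCES

- ARONOW, P. M. and LOPATTO, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.
- BICKEL, P. J. (1982). On adaptive estimation. *Ann. Statist.* **10** 647–671.
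- CHICHIGNOUD, M. and LEDERER, J. (2014). A robust, adaptive M-estimator for pointwise estimation in heteroscedastic regression. *Bernoulli* **20** 1560–1599.
- COX, D. D. (1985). A penalty method for nonparametric estimation of the logarithmic derivative of a density function. *Ann. Inst. Statist. Math.* **37** 271–288.
- DONOHO, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22** 238–270.
- HALL, P. and CARROLL, R. J. (1989). Variance function estimation in regression: The effect of estimating the mean. *J. Roy. Statist. Soc. Ser. B* **51** 3–14.
- HÄRDLE, W. and TSYBAKOV, A. B. (1988). Robust nonparametric regression with simultaneous scale curve estimation. *Ann. Statist.* **16** 120–135.
- HUBER, P. J. (1981). *Robust Statistics*. Wiley, New York.
- JIN, J., MACKEY, L. and SYRGKANIS, V. (2025). It's hard to be normal: The impact of noise on structure-agnostic estimation. arXiv:2507.02275.
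- JIN, S., SU, L. and XIAO, Z. (2015). Adaptive nonparametric regression with conditional heteroskedasticity. *Econometric Theory* **31** 1153–1191.
- LINTON, O. and XIAO, Z. (2007). A nonparametric regression estimator that adapts to error distribution of unknown form. *Econometric Theory* **23** 371–413.
- MACKEY, L., SYRGKANIS, V. and ZADIK, I. (2018). Orthogonal machine learning: Power and limitations. In *Proc. 35th International Conference on Machine Learning*. arXiv:1711.00342.
- MÜLLER, U. U., SCHICK, A. and WEFELMEYER, W. (2003). Estimating the error variance in nonparametric regression by a covariate-matched U-statistic. *Statistics* **37** 179–188.
- OOSTERHOFF, J. and VAN ZWET, W. R. (1979). A note on contiguity and Hellinger distance. In *Contributions to Statistics* (J. Jurečková, ed.) 157–166. Reidel, Dordrecht.
- ROBINS, J., LI, L., TCHETGEN, E. and VAN DER VAART, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* **2** 335–421.
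- RUCKDESCHEL, P. and RIEDER, H. (2010). Fisher information of scale. arXiv:1005.0983.
- SHEN, Y., GAO, C., WITTEN, D. and HAN, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* **48** 3589–3618.
- STONE, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* **3** 267–284.
- WANG, L., BROWN, L. D., CAI, T. T. and LEVINE, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* **36** 646–664.
- WATERMAN, R. P. and LINDSAY, B. G. (1996). Projected score methods for approximating conditional scores. *Biometrika* **83** 1–13.
- YOUNG, E. H., SHAH, R. D. and SAMWORTH, R. J. (2026). Outrigger local polynomial regression. arXiv:2603.11282.
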